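# Lossless Online Coreset Selection for Learning Dynamic Systems: A Sharp Threshold in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online coreset rule of Li, Shi and Shi for set-membership identification discards every sample whose cut is shallower than a threshold $\alpha_0\in(-1,0)$. We ask what fraction of the resulting polytope, by volume, is consistent with all the data. Under uniform disturbances and in high dimension $n$, almost all of it is. For every stable linear system with i.i.d. symmetric log-concave inputs, the expected long-run fraction tends to one once $|\alpha_0|\ge C\ln^2 n/\sqrt n$, and the coreset size after $K$ steps is of order $|\alpha_0|n^{3/2}\ln K$. For Gaussian regressors we prove a sharp transition: the fraction jumps from zero to one at $|\alpha_0|\approx1.082\sqrt{\ln n/n}$. Just above this point the rule selects about $1.566\,n\sqrt{\ln n}\,\ln K$ samples. For independent Gaussian regressors, no lossless selection rule has a smaller leading constant, even if it knows the future data.

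## I. Introduction

Set-membership identification (SMI) describes an unknown system by all parameters that the data and a disturbance bound leave possible. A robust controller is then designed for the whole set. Every sample adds constraints, so an online implementation has to decide which samples to keep.

Li, Shi and Shi [1] proposed a geometric rule for this decision. It shrinks the current polytope towards its centroid by the factor $|\alpha_0|$ and keeps a sample only if the sample cuts the shrunken copy. They proved that the volume tends to zero. They also bounded the Hausdorff distance to the full-data set, through a Hoffman constant and a running maximum of past support functions. Under a shape assumption, they bounded the expected coreset size by a multiple of $\ln K$. For uniform disturbances and fixed $\alpha_0$, that multiple is of order $n(1+\alpha_0)^{-n}$, which suggests that the rule deteriorates quickly with the dimension.

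Convergence of the full-data set has been studied from [2] to the recent finite-sample results [3]–[5]. Cutting-plane methods have been used for sample compression [6], and streaming coresets approximate convex hulls up to a dilation that grows with the dimension [7]. Such results cannot show that two sets have nearly equal volume, since even a dilation by a fixed factor changes the volume exponentially in $n$. There is also a reason to expect a loss: a cut that is shallow on arrival may become deep later, and the rule cannot recover it.

We study the ratio of the full-data volume to the coreset volume, which we call the *fidelity*. We know of no earlier analysis of this ratio. There are three results.

1. **Lossless selection.** For a class of regressors that includes trajectories of stable linear systems, the fidelity tends to one above $|\alpha_0|=C\ln^2n/\sqrt n$. The coefficient of $\ln K$ in the coreset size is of order $|\alpha_0|n^{3/2}$. No shape assumption is used, and the constants do not depend on the system (**Theorem 1**).
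2. **Sharp threshold.** For Gaussian regressors we determine the critical threshold and the coreset size, with exact constants (**Theorem 2**).
3. **Optimality.** For independent Gaussian regressors, the rule of [1] tuned just above the critical threshold makes asymptotically the fewest selections among all lossless rules (**Theorem 3**).

The critical threshold combines two known constants of the full-data problem. One appears in Kabluchko's facet count for the Poisson zero cell [8]. The other appears in the Bayes learning curve of the perceptron, computed by Opper and Haussler [9]; see [10] for rigorous results on such curves. We prove the concentration estimates that we need for both. Treating log-volume as Bayesian information follows [11]. The main new ingredient is a drift inequality for two nested polytopes (Lemma 8).

Section II states the problem. Section III reduces it to independent data, and Section IV describes the full-data set. Section V proves the main theorems. Section VI discusses their scope, and Section VII concludes.

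*Notation:* We write $|\cdot|$ for the Euclidean norm or the cardinality, $\mathbb B$ for the unit ball, $\mu$ for volume, and $[K]=\{1,\dots,K\}$. A convex body $P$ has centroid $g(P)$, support function $h_P$, and centered support function $\tilde h_P(z)=h_P(z)-z^\top g(P)$. For $X$ uniform on $P$, put
$$\Sigma(P)=\operatorname{Cov}X,\qquad \sigma(P)^2=\operatorname{tr}\Sigma(P),\qquad V(P)=\operatorname{Var}|X-g(P)|^2.$$
With $\Phi$ the standard normal distribution function, let
$$\kappa=-\int_{\mathbb R}\Phi\ln\Phi\approx0.9032,\qquad \omega=\sqrt{2\pi/3},\qquad \Lambda=\sqrt{2\ln n}.$$
Positive constants $C,c$ are absolute unless a subscript such as $\delta$ shows a dependence. The dimension $n$ is assumed large in terms of these parameters. Terms $O(\cdot)$ in the time index may depend on all fixed data, including $n$.

## II. Preliminaries and Problem Formulation

Consider the system
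$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^{n_x},\ u_k\in\mathbb R^{n_u}. \tag{1}$$
The method of [1] treats each row of $[A\ B]$ separately. Fix a row $i$, let $n=n_x+n_u$, and put $z_k=[x_{k-1}^\top\ u_{k-1}^\top]^\top$, $y_k=x_k(i)$ and $e_k=w_{k-1}(i)$. Then
$$y_k=z_k^\top\theta_*+e_k,\qquad \theta_*\in\mathbb R^n. \tag{2}$$
We work with any regression of the form (2). Let $\mathcal F_k$ be generated by $(z_j,e_j)_{j\le k}$.

**Assumption 1.** The disturbance $e_k$ is uniform on a known interval $[-\bar w,\bar w]$ and independent of $(\mathcal F_{k-1},z_k)$. The parameter $\theta_*$ is an interior point of a known polytope $P_0$.

**Assumption 2.** We have $\sup_k\mathbb E|z_k|<\infty$. There are a law $\nu$ with an even log-concave density, and model-dependent constants $C_0,c_0>0$, such that
$$\mathbb E\,\big\|\mathbb P(z_{k+b}\in\cdot\mid\mathcal F_k)-\nu\big\|_{\rm TV}\le C_0e^{-c_0b}\qquad(k\ge0,\ b\ge1). \tag{3}$$

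**Remark 1.** Assumption 2 holds for (1) with a fixed initial state if $A$ is Schur stable, the $w_k$ are i.i.d. uniform on a centered box, and the $u_k$ form an independent i.i.d. sequence with an even log-concave density. Indeed, the stationary law is a limit of convolutions of even log-concave laws. The past enters $z_{k+b}$ only through the shift $A^{b-1}x_k$, and the uniform law of the last disturbance is Lipschitz under shifts in total variation. The assumption holds with *Gaussian* $\nu$ for finite impulse response models with white Gaussian input, and for one-step experiments on (1) with independent Gaussian states and inputs.

### A. Preliminaries

*1) The selection rule.* Put $a=-\alpha_0\in(0,1)$. The shrunken body $g(P)+a(P-g(P))$ has support function
$$h^a_P(z)=(1-a)z^\top g(P)+a\,h_P(z).$$
The trigger of [1, (27)] can be written as
$$\gamma_k=1\iff \bar w+y_k\le h^a_{P_{k-1}}(z_k)\ \text{ or }\ \bar w-y_k\le h^a_{P_{k-1}}(-z_k). \tag{4}$$
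If $\gamma_k=1$, then $P_k$ is the intersection of $P_{k-1}$ with the slab $\{\theta:|y_k-z_k^\top\theta|\le\bar w\}$. Otherwise $P_k=P_{k-1}$. The full-data set $\bar P_k\subseteq P_k$ is the intersection of $P_0$ with all $k$ slabs.

*2) Log-concave measures.* We use three published facts.

- **(F1)** A half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [12].
- **(F2)** If $X$ is log-concave and $f$ is a polynomial of degree $j\le2$, then $\|f(X)\|_{L^p}\le Cp^j\|f(X)\|_{L^1}$ for $p\ge1$ [13]. By the Paley–Zygmund inequality, $\mathbb P(|f(X)|\ge c\|f(X)\|_{L^2})\ge c$.
- **(F3)** An isotropic log-concave vector $X$ satisfies $\operatorname{Var}f(X)\le C\ln n\;\mathbb E|\nabla f(X)|^2$ for locally Lipschitz $f$ [14]. Its density is at most $C^n$, by the slicing theorem [15].

### B. Problem Formulation

Define the fidelity and the coreset size by
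$$\varphi_K=\frac{\mu(\bar P_K)}{\mu(P_K)},\qquad N_K=\sum_{k\le K}\gamma_k. \tag{5}$$
Thus $1-\varphi_K$ is the fraction of $P_K$ that the discarded data would have falsified. Let $\underline\varphi,\overline\varphi$ be the lower and upper limits of $\mathbb E\varphi_K$ as $K\to\infty$. Let $\underline N,\overline N$ be those of $\mathbb EN_K/\ln K$. We call selection *lossless* if $\underline\varphi\to1$ as $n\to\infty$.

**Problem 1:** For which thresholds is the rule (4) lossless?

**Problem 2:** How many samples does it then select?

**Problem 3:** Can another rule be lossless with fewer selections?

## III. Reduction to Independent Data

The rule commutes with translations and linear changes of coordinates. We therefore take $\bar w=1/2$ and $\nu$ isotropic. Unless stated otherwise, the origin is at $\theta_*$. From now on $a\ge n^{-1/2}$.

Put $s_k=\frac12-|e_k|$ and $\xi_k=-\operatorname{sgn}(e_k)z_k$. The $k$-th slab is $\{s_k-1\le\xi_k^\top\theta\le s_k\}$. With $P=P_{k-1}$,
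$$\gamma_k=1\iff s_k\le h_P^a(\xi_k)\ \text{ or }\ 1-s_k\le h^a_P(-\xi_k). \tag{6}$$
It follows that
$$\begin{aligned}\mathbb P(\gamma_k=1\mid\mathcal F_{k-1},z_k)&=\min\{1,\,h^a_P(z_k)_++h^a_P(-z_k)_+\}\\&\ge\min\{1,\,a h_P(z_k)+ah_P(-z_k)\},\end{aligned} \tag{7}$$
$$\gamma_k=0\ \Longrightarrow\ a\,h_P(\xi_k)\le s_k+|\xi_k^\top g(P)|. \tag{8}$$

We use two auxiliary models. In the *independent model*, $z_k\sim\nu$ is independent of $\mathcal F_{k-1}$. In the *randomized model*, $\theta_*$ is in addition drawn uniformly from $P_0$. In both, the pairs $(\xi_k,s_k)$ are i.i.d. with law $\nu\otimes\operatorname{Unif}[0,\frac12]$.

Let $R_k=\max_{\theta\in P_k}|\theta|$, and let $r_k$ be the largest $r$ with $r\mathbb B\subseteq\bar P_k$. In both auxiliary models, a union bound gives, for large $k$ and all $t>0$,
$$\mathbb P(r_k\le t)\le3k\sqrt n\,t. \tag{9}$$
In the original model the bound is $O(kt)$.

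### A. Coarse Bounds

**Lemma 1.** In all three models, $\mathbb P(R_k>k^{-3/4})=O(k^{-2})$. Also, $\mathbb E(N_K/\ln K-T_0)_+\to0$ for $T_0=en(1-a)^{-n}$.

*Proof.* A selected sample removes $P\cap\{\zeta^\top\theta>h^a_P(\zeta)\}$ for one of $\zeta=\pm z_k$. If $v$ maximizes $\zeta^\top\theta$ on $P$, this cap contains
$$av+(1-a)\big(P\cap\{\zeta^\top(\theta-g(P))>0\}\big).$$
By (F1), its relative volume is at least $(1-a)^n/e$. Hence $N_k\le T_0\ln(R_0/r_k)$. The tail bound for $r_k$ proves the second claim. It also shows that $N_k=O(\ln k)$ outside an event of probability $O(k^{-2})$.

Split $[k]$ into blocks of length $b=\lceil k^{1/8}\rceil$. By (3) and (F2), outside an event of probability $O(ke^{-c_0b})$, every block start $j$ satisfies $\mathbb P(|z_{j+b}^\top v|\ge c|v|\mid\mathcal F_j)\ge c$ for all $v$. If $R_j>k^{-3/4}$, then by (7) sample $j+b$ passes the test against $P_j$ with conditional probability at least $cak^{-3/4}$. In that case the block contains a selection. By the Chernoff bound, $R_k>k^{-3/4}$ therefore forces $N_k\ge cak^{1/8}$, up to probability $O(k^{-2})$. This proves the first claim. ∎

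**Lemma 2.** Let $\xi_1,\dots,\xi_m$ be i.i.d. with law $\nu$, where $m\ge C_1n$. With probability at least $1-e^{-cm}$, we have $\sum_j(\xi_j^\top v)_+\ge cm|v|$ for all $v$.

*Proof.* Let $f(t)=\min\{1,t_+\}$. By (F2) and symmetry, $\mathbb Ef(\xi^\top v)\ge c$ for unit $v$. Symmetrization and contraction bound the expected uniform deviation of $\sum_jf(\xi_j^\top v)$ on the sphere by $C\sqrt{mn}$. The bounded differences inequality finishes the proof. ∎

**Lemma 3.** In either auxiliary model, put $\rho_j=\mathbb E|g(P_j)|$. For $k<K$,
$$\sum_{j=k}^{K-1}\rho_j\le C\,\mathbb E\ln\frac{\mu(P_k)}{\mu(P_K)}+O(1/k). \tag{10}$$
For large $K$ and $k=\lfloor K/2\rfloor$,
$$a\,\mathbb ER_K\le\frac CK\Big(n+\sum_{j=k}^{K-1}\rho_j\Big)+e^{-cn}a\,\mathbb ER_k. \tag{11}$$
Moreover, $\limsup_KK\,\mathbb ER_K\le2n^2$.

*Proof.* A slab that misses $g(P_j)$ is selected, and by (F1) it removes at least a fraction $1/e$ of the volume. This happens with conditional probability $\mathbb E_z\min\{1,|z^\top g(P_j)|\}\ge c\min\{1,|g(P_j)|\}$. Lemma 1 removes the truncation and gives (10).

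Let $I=\{j\in(k,K]:s_j\le2C_1n/K\}$. With probability at least $1-e^{-cn}$, we have $|I|\ge C_1n$ and the conclusion of Lemma 2 holds on $I$. This event is independent of $R_k$. For $\theta\in P_K$, use the slab if $j$ was selected and (8) if it was not. On the event, this gives
$$cna|\theta|\le a\sum_{j\in I}(\xi_j^\top\theta)_+\le\sum_{j\in I}\big(s_j+|\xi_j^\top g(P_{j-1})|\big).$$
Off the event use $R_K\le R_k$. Taking expectations proves (11).

Put $X_K=K\,\mathbb ER_K$. By (9) and Jensen's inequality, the expectation in (10) is at most $n\ln(C\sqrt nX_k)$. Thus
$$X_K\le Cn^{3/2}\ln(2+C\sqrt nX_k)+X_k/4\le n^2+X_k/2,$$
which proves the last claim. ∎

### B. Loss of Memory

**Proposition 1.** The numbers $\underline\varphi,\overline\varphi,\underline N,\overline N$ depend only on $\nu$ and $a$. They are the same in all three models.

*Proof. Step 1: coupling with independent samples.* Let $Y_j=(\xi_j,s_j)$ if $s_j\le j^{-2/3}$, and let $Y_j$ be blank otherwise. Fix $k_0$, and let $\mathcal H_j$ be generated by $\mathcal F_{k_0}$ and $Y_{k_0+1},\dots,Y_{j-1}$. Compare the conditional law of $(Y_j)_{j>k_0}$ given $\mathcal F_{k_0}$ with its law in the independent model. By sequential coupling, their expected total variation distance is at most
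$$\sum_{j>k_0}2j^{-2/3}\;\mathbb E\|\mathbb P(z_j\in\cdot\mid\mathcal H_j)-\nu\|_{\rm TV}.$$
Let $b=\lceil j^{1/6}\rceil$. The variables $Y_{j-b+1},\dots,Y_{j-1}$ are all blank except with probability $O(j^{-1/2})$. If $j-b\ge k_0$, then (3) bounds the expectation by $C_0e^{-c_0b}+O(j^{-1/2})$. The remaining terms contribute $O(k_0^{-1/2})$. So the sum tends to zero as $k_0\to\infty$.

We can therefore construct i.i.d. samples after $k_0$, independent of $\mathcal F_{k_0}$, that have the same $Y_j$ with probability tending to one. A blank sample changes neither feasible set if $|\xi_j|R_{j-1}<j^{-2/3}$. By Lemma 1, (3) and the Borel–Cantelli lemma, eventually $R_j\le j^{-3/4}$ in the original run, and $|\xi_j|\le j^{1/20}$ in both sample sequences. Hence the original run and its i.i.d. continuation from time $k_0$ agree forever, with probability tending to one.

*Step 2: a sequence of cuts that erases the past.* Fix $0<r<R$ and $0<t<\min\{ar/2,\,r/\sqrt n\}$, and put $t'=at/3$. Start from any convex body between $r\mathbb B$ and $R\mathbb B$. A cut $\zeta^\top\theta\le s$ is selected if $s<h_P^a(\zeta)$, and we allow ties to be broken arbitrarily. The cut is certainly selected if $P\subseteq\{\zeta^\top\theta\ge-s\}$ and $h_P(\zeta)>2s/a$.

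For each coordinate $i$ in turn, present the cuts $\theta(i)\le t$, $-\theta(i)\le t$ and $\theta(i)\le t$. The shrunken body has width at least $2ar>2t$ in this direction, so one of the first two is selected. By the observation above, the next one is selected too. After these $3n$ cuts the body is $[-t,t]^n$.

Now present $\theta(i)\le t'$ and $-\theta(i)\le t'$ for each $i$. The first is selected because $at>t'$, and the second by the observation. The final body is the intersection of the last $2n$ half-spaces.

This conclusion persists under sufficiently small perturbations of the $5n$ cuts, uniformly over the initial body. Otherwise, take counterexamples with vanishing perturbation, convergent initial bodies and a constant sequence of decisions. All bodies involved contain a fixed ball, so the intersections and $h_P^a$ converge. The limit is a run of the ideal sequence. Hence the last $2n$ cuts were selected, and the body preceding them tends to $[-t,t]^n$. This is a contradiction.

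*Step 3: coalescence.* Drive two runs from different initial polytopes with the same i.i.d. samples. Fix $\epsilon>0$. By (9) and Lemma 3, there are $r,R$ such that both rescaled sets $kP_k$ lie between $r\mathbb B$ and $R\mathbb B$ for infinitely many dyadic $k$, with probability at least $1-\epsilon$.

Consider the rescaled cuts that arrive in $(k,2k]$ and meet $R\mathbb B$. Since $\nu$ has positive density near the origin, they form exactly a permitted perturbation of the sequence in Step 2 with probability bounded away from zero. This event is independent of the past. By the conditional Borel–Cantelli lemma, and since $\epsilon$ is arbitrary, the two runs coincide from some time on, almost surely. The full-data sets also coincide eventually, because they shrink to the origin.

By Lemma 1 we may replace $N_K/\ln K$ by its minimum with $T_0$. Steps 1 and 3 and bounded convergence now prove the claim for fixed $\theta_*$. Averaging over $\theta_*$ covers the randomized model. ∎

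## IV. Geometry of the Full-Data Set

From now on we work in the randomized model. Let $(t_i)$ be a unit-rate Poisson process on $(0,\infty)$ with i.i.d. marks $\xi_i\sim\nu$. Its *zero cell* is
$$\mathcal Z=\{\theta:\xi_i^\top\theta\le t_i\text{ for all }i\}.$$
Applying Lemma 2 to the samples with $2ks_j\le t$ gives
$$\mathbb P\Big(k\max_{\theta\in\bar P_k}|\theta|>Ct\Big)\le e^{-ct}\qquad(2C_1n\le t\le k). \tag{12}$$
In particular, $\sigma(\bar P_k)\le Cn/k$ outside an event whose contribution to any fixed moment of $k\sigma(\bar P_k)$ is exponentially small in $n$, for large $k$.

The rescaled cuts meeting a fixed ball converge in total variation to their Poisson counterpart. With (12), this shows that $2k\bar P_k\to\mathcal Z$ in total variation for each interior $\theta_*$. The bounds (9) and (12) give uniform integrability, so
$$\mathbb E[\ln\mu(\bar P_k)\mid\theta_*]+n\ln(2k)\to\mathbb E\ln\mu(\mathcal Z)\quad\text{in }L^2. \tag{13}$$
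Below, $z\sim\nu$ is independent of everything else, and $\delta\in(0,\frac15)$ is fixed.

### A. Support Function

An event is *overwhelmingly likely* if it fails with probability at most $e^{-c'n}$, where $c'>0$ depends only on fixed parameters such as $\delta$.

For Gaussian $\nu$ we use the convex Gaussian min–max theorem [17, Theorem II.1], in the manner of [18]. Let $\Xi\in\mathbb R^{m\times n}$, $\mathsf g\in\mathbb R^m$ and $\mathsf g'\in\mathbb R^n$ have i.i.d. standard normal entries. For $t\in\mathbb R^m$ and compact convex sets $S,Y$, put
$$\Psi=\min_{v\in S}\max_{y\in Y}y^\top(\Xi v-t),\qquad \Psi'=\min_{v\in S}\max_{y\in Y}\big\{y^\top(|v|\mathsf g-t)+|y|\,v^\top\mathsf g'\big\}.$$
Then $\mathbb P(\Psi<x)\le2\mathbb P(\Psi'\le x)$ and $\mathbb P(\Psi>x)\le2\mathbb P(\Psi'\ge x)$ for all $x$.

Take $Y=\{y\ge0:|y|\le1\}$ and $S=\{v:v(1)=\lambda,\ |v|\le R\}$, with $0<\lambda<R$ fixed. Put $f(r)=\sum_i(r\mathsf g(i)-t(i))_+^2$. The inner maximum in $\Psi'$ is at most $(\sqrt{f(|v|)}+v^\top\mathsf g')_+$, with equality if $f(|v|)>0$. Also, $|\mathsf g'|/\sqrt n$ and $\mathsf g'(1)/\sqrt n$ concentrate exponentially at $1$ and $0$. Letting $x\downarrow0$ gives two criteria, for any fixed $\epsilon>0$.

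- **(C1)** If $f(R)/n\le R^2-\lambda^2-\epsilon$ is overwhelmingly likely, so is the existence of $v\in S$ with $\Xi v\le t$.
- **(C2)** If it is overwhelmingly likely that $f(r)/n\ge r^2-\lambda^2+\epsilon$ on $[\lambda,R]$, so is the absence of such a $v$.

We will also use
$$\int_0^\infty\mathbb E(r\mathsf g(1)-t)_+^2\,dt=\chi r^3,\qquad\chi=\tfrac13\sqrt{2/\pi},\qquad\max_{r>0}(r^2-\chi r^3)=\omega^2,$$
where the maximum is attained at $r=\sqrt{2\pi}$.

**Lemma 4.** The event $\tilde h_{\mathcal Z}(z)\ge cn^{3/2}$ is overwhelmingly likely. For Gaussian $\nu$, so is $\tilde h_{\mathcal Z}(z)\ge(1-\delta)\omega n^{3/2}$.

*Proof.* The hyperplanes form a stationary Poisson process. Hence $\mathbb E[1/\mu(\mathcal Z)]$ is the intensity of cells, which equals the intensity of vertices [16, Theorems 10.4.1 and 10.3.1]. The latter is
$$\frac{2^{-n}}{n!}\,\mathbb E|\det(\xi_1,\dots,\xi_n)|\le(n!)^{-1/2},$$
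since $\mathbb E\det^2=n!$. The set $\{z:\tilde h_{\mathcal Z}(z)\le1\}$ is the polar of $\mathcal Z-g(\mathcal Z)$. By the Blaschke–Santaló inequality, its volume is at most $\mu(\mathbb B)^2/\mu(\mathcal Z)$. The density bound in (F3) gives $\mathbb P(\tilde h_{\mathcal Z}(z)\le t)\le(Ct/n^{3/2})^n$, which proves the first claim.

For Gaussian $\nu$, use the offsets $t_i/n$, with $R=\sqrt{2\pi}$ and $\lambda=(1-\delta/2)\omega$. The full sum $f(R)$ is distributed as a sum of $n$ i.i.d. subexponential variables with mean $\chi R^3=R^2-\omega^2$. So (C1) applies uniformly to the first $m$ constraints, and by compactness to all of them. By rotation invariance, $h_{\mathcal Z}(z)\ge\lambda n|z|$ is overwhelmingly likely. Finally, $|z|$ concentrates at $\sqrt n$, and (12) makes $|z^\top g(\mathcal Z)|\le\delta n^{3/2}/4$ overwhelmingly likely. ∎

The upper bound must survive the removal of some constraints. Put $H(z)=(1+\delta)\omega n^{3/2}$ if $\nu$ is Gaussian. For general $\nu$, put $H(z)=Cn|z|$ with $C$ large, and take $\delta=1/10$.

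**Lemma 5.** There are $M\ge1$ and $\eta\in(0,\frac14)$, depending only on $\delta$, with the following property. Take $m\in[(1-2\eta)Mn,\,2Mn]$ independent constraints $\xi_i^\top\theta\le t_i$, with $(\xi_i,t_i)\sim\nu\otimes\operatorname{Unif}[0,Mn]$. It is overwhelmingly likely that every polyhedron $Q$ defined by all but at most $\eta n$ of them satisfies $h_Q(z)\le H(z)$.

*Proof.* It suffices to find $M$ and $\eta_0>0$ such that the bound is overwhelmingly likely for one fixed set of $\lceil(1-\eta_0)Mn\rceil$ constraints. We then take $\eta\le\eta_0/3$ small enough for a union bound over the $e^{C\eta n\ln(M/\eta)}$ possible removals.

If $M\ge2C_1$ and $\eta_0\le\frac12$, Lemma 2 confines the polyhedron to $CMn\,\mathbb B$. This settles the general case.

In the Gaussian case put $f_M(r)=\int_0^M\mathbb E(r\mathsf g(1)-t)_+^2dt$. As $M\to\infty$, it converges to $\chi r^3$ uniformly on compact sets. Also, $f_M(r)/r^2$ increases in $r$, so it exceeds $2$ on $[3/\chi,\infty)$ for large $M$. With $\lambda=(1+\delta/2)\omega$, we can therefore choose $M,\eta_0,\epsilon$ such that
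$$(1-\eta_0)f_M(r)\ge r^2-\lambda^2+2\epsilon\qquad\text{for all }r>0.$$
For the offsets $t_i/n$, the left side is at most $\mathbb Ef(r)/n$. Bernstein's inequality on a finite grid and the monotonicity of $f$ verify (C2) with $R=CM$. The polyhedron is convex and contains the origin, so $\theta(1)<\lambda n$ on it. Rotation invariance and concentration of $|z|$ finish the proof. ∎

### B. Spread of the Posterior

In this subsection we use coordinates that do not depend on $\theta_*$. Let $\mathcal D_k$ denote the observations $(z_j,y_j)_{j\le k}$. Given $\mathcal D_k$, the parameter is uniform on $\bar P_k$. For a convex body $S$, put
$$p_S(z,y)=\frac{\mu(S\cap\{|y-z^\top\theta|\le\frac12\})}{\mu(S)},\qquad G(S)=-\mathbb E_z\int p_S\ln p_S\,dy.$$
Then $\int p_S\,dy=1$, and $p_{\bar P_k}(z_{k+1},\cdot)$ is the conditional density of $y_{k+1}$. Thus $G(\bar P_k)$ is the conditional expected decrease of $\ln\mu(\bar P_k)$ in one step.

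Suppose $g(S)=0$, let $X$ be uniform on $S$, and let $y$ be at distance $t$ from $\{\pm\frac12\}$. Then $\min\{p_S,1-p_S\}\le\mathbb P(|z^\top X|\ge t\mid z)$. Also, $p(|\ln p|+\ln^2p)\le C\min\{p,1-p\}^{1/2}$. The fourth moment bound from (F2) gives
$$\mathbb E_z\big[p_S(|\ln p_S|+\ln^2p_S)\big]\le C\min\{1,\sigma(S)^2/t^2\}. \tag{14}$$
The integral of the left side over $y$ is therefore at most $C\sigma(S)$. In particular, $G(S)\le C\sigma(S)$.

Write $g_k,\Sigma_k,\sigma_k,V_k$ for the quantities attached to $\bar P_k$, and put $\sigma_k^*=n/(2\kappa k)$.

**Lemma 6.** For Gaussian $\nu$,
$$\limsup_k\ \mathbb E[\operatorname{tr}\Sigma_k^2+V_k]/(\sigma_k^*)^4\le C\ln n/n, \tag{15}$$
$$\limsup_k\ \mathbb P(|\sigma_k/\sigma^*_k-1|>\delta)\le C_\delta\ln n/n. \tag{16}$$

*Proof. Step 1: covariance.* Let $U=z_{k+1}^\top(\theta_*-g_k)$, and let $\hat U$ be the integer nearest to the observable $y_{k+1}-z_{k+1}^\top g_k=U+e_{k+1}$. Averaging over the uniform disturbance, $\hat U$ has mean $U$ and second moment at most $U^2+|U|$. This is the usual dithering identity. It gives
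$$\Sigma_kz_{k+1}=\mathbb E[(g_{k+1}-g_k)\hat U\mid\mathcal D_k,z_{k+1}].$$
By (F2) and the Cauchy–Schwarz inequality,
$$c\operatorname{tr}\Sigma_k^2\le(\sigma_k+\sigma_k^2)\,\mathbb E[|g_{k+1}-g_k|^2\mid\mathcal D_k].$$
The centroids form a martingale, so $\sum_{j\ge k}\mathbb E|g_{j+1}-g_j|^2\le\mathbb E\sigma_k^2\le Cn^2/k^2$. With (12), we obtain $\sum_{j=k}^{2k}\mathbb E\operatorname{tr}\Sigma_j^2\le Cn^3/k^3$ for large $k$. The sequence $j^4\mathbb E\operatorname{tr}\Sigma_j^2$ converges by the Poisson limit, so its limit is at most $Cn^3$. Applying (F3) to a quadratic form gives $V_k\le C\ln n\operatorname{tr}\Sigma_k^2$. This proves (15).

*Step 2: information gain.* Consider any sequence of centered bodies, in any dimensions, with $\sigma\to0$ and $(\operatorname{tr}\Sigma^2+V)/\sigma^4\to0$. For independent uniform points $X,X'$, the pair $(z^\top X,z^\top X')/\sigma$ converges in law to two independent standard normals. As in [19], it follows that $\mathbb P(z^\top X\le\sigma t\mid z)\to\Phi(t)$ in probability. Hence $p_S(z,\pm(\frac12-\sigma t))\to\Phi(t)$. Dominated convergence, using (14), gives $G/\sigma\to2\kappa$. Since always $G\le C\sigma$, every body satisfies, for each $\epsilon>0$,
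$$|G-2\kappa\sigma|\le\epsilon\sigma+C_\epsilon\big[(\operatorname{tr}\Sigma^2+V)^{1/4}+\sigma^2\big]. \tag{17}$$

*Step 3: total gain.* Given $\theta_*$, the quantity $\ln\mu(\bar P_k)$ is a symmetric function of $k$ i.i.d. samples. The Efron–Stein inequality and (14) bound its expected conditional variance by $Ck\,\mathbb E\sigma_{k-1}\le Cn$.

Let $k/2\le i<j\le2k$. The difference between $\ln(\mu(\bar P_i)/\mu(\bar P_j))$ and $\sum_{l=i}^{j-1}G(\bar P_l)$ is a sum of martingale differences. Its variance is at most $Cn$, again by (14). Using (13), we get for large $k$
$$\mathbb E\Big(\sum_{l=i}^{j-1}G(\bar P_l)-n\ln\frac ji\Big)^2\le Cn. \tag{18}$$

*Step 4: a single time.* For $i<j$ we have $\sigma_j^2\le\mathbb E[|\theta_*-g_i|^2\mid\mathcal D_j]$. Hence
$$\mathbb E(\sigma_j-\sigma_i)_+^4\le\mathbb E(\sigma_j^2-\sigma_i^2)_+^2\le\mathbb EV_i.$$
Let $G_-$ and $G_+$ be the averages of $G(\bar P_l)$ over $[(1-\epsilon)k,k)$ and $[k,(1+\epsilon)k)$. By (15), (17) and Minkowski's inequality,
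$$(2\kappa-\epsilon)\sigma_k\le G_-+E_-,\qquad(2\kappa+\epsilon)\sigma_k\ge G_+-E_+,$$
where $\|E_\pm\|_{L^4}\le C_\epsilon(\ln n/n)^{1/4}\,n/k$ for large $k$. By (18) and Markov's inequality, $|G_\pm-n/k|+|E_\pm|\le C\epsilon n/k$ except with probability $C_\epsilon\ln n/n$. Taking $\epsilon$ small proves (16). ∎

**Lemma 7.** Let $\nu$ be Gaussian and fix $\tau\in(0,1)$. The probability that
$$\mu\{\theta\in\bar P_k:\ z^\top(\theta-\theta_*)>\tau\Lambda\sigma_k^*\}\ge n^{-\tau}\mu(\bar P_k)$$
tends to one as $k\to\infty$ and then $n\to\infty$.

*Proof.* Fix a small $\epsilon>0$ and put $\lambda=\tau\Lambda/(1-3\epsilon)$. Let $x$ be uniform on $(\bar P_k-g_k)/\sigma_k^*$, and let $\mathcal A=\{x:\big||x|^2-1\big|\le\epsilon\}$. By Lemma 6, we may condition on a body for which $\|\operatorname{Cov}x\|_{\rm op}\le n^{-1/4}$ and $\mathbb P(x\in\mathcal A)\to1$. Put
$$W=\mathbb E_x\big[\mathbf 1_{\mathcal A}\,e^{\lambda z^\top x-\lambda^2|x|^2/2}\big].$$
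Then $\mathbb E_zW\to1$ and $\mathbb E_zW^2\le\sup_{x'\in\mathcal A}\mathbb E_xe^{\lambda^2x^\top x'}$. The last exponent is centered with standard deviation at most $2\lambda^2n^{-1/8}$. By (F2) the supremum tends to one, so $W\to1$ in probability.

The contribution to $W$ from $|z^\top x-\lambda|x|^2|>\epsilon\lambda$ has mean at most $2/(\epsilon\lambda)^2$. On the rest of $\mathcal A$, we have $z^\top x\ge(1-2\epsilon)\lambda$ and the integrand is at most $e^{(1+3\epsilon)\lambda^2/2}$. Thus, with probability tending to one,
$$\mathbb P_x\big(z^\top x\ge(1-2\epsilon)\lambda\big)\ge\tfrac12n^{-\tau^2(1+3\epsilon)/(1-3\epsilon)^2}\ge n^{-\tau}.$$
Finally, $z^\top(g_k-\theta_*)/\sigma_k^*$ has bounded second moment, so it exceeds $-\epsilon\lambda$ with probability tending to one. ∎

By the total variation limit, Lemma 7 is a statement about $\mathcal Z$. It therefore also holds in the independent model.

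## V. Fidelity and Coreset Size

### A. Drift of the Log-Volume Ratio

Let $Z\subseteq Q\subseteq P$ be convex bodies. Draw a sample from the predictive law $p_Z$, and let $\gamma$ be the trigger (4) evaluated on $P$. Cut $Z$ always, and cut $P$ and $Q$ only if $\gamma=1$. For $S\in\{P,Q\}$, the expected change of $\ln(\mu(S)/\mu(Z))$ is
$$D(S)=\mathbb E_z\int p_Z\,(\gamma\ln p_S-\ln p_Z)\,dy.$$
The next lemma bounds the sum of the two drifts in terms of $Z$ alone.

**Lemma 8.** Suppose $\operatorname{diam}P\le1/n$. Let $\sigma=\sigma(Z)$, $d>0$ and $q=\mathbb P(a\tilde h_Z(z)<d\sigma)$. Then
$$D(P)+D(Q)\le C\sigma\big(e^{-c\sqrt d}+\sqrt q\big). \tag{19}$$
For Gaussian $\nu$,
$$D(P)+D(Q)\le C_\delta\,\sigma\Big(e^{-(1-\delta)d^2/2}+d^{-6}\frac{V(Z)}{\sigma^4}+\sqrt q+e^{-n}\Big). \tag{20}$$

*Proof.* We always have $D(S)\le G(Z)\le C_2\sigma$. So we may assume that $d$ is large and $q$ is small, depending on $\delta$ in the case of (20).

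Put the origin at $g(Z)$. For $S\in\{Z,Q,P\}$, let $x_S$ be uniform on $S/\sigma$ and put $F_S(t)=\mathbb P(z^\top x_S\le t\mid z)$. Let $v=(1-a)g(P)/\sigma$ and $b(z)=h_P^a(z)/\sigma$. Since $h_P\ge\tilde h_Z$, we always have $b(z)\ge z^\top v$. Except with probability $q$, we have $b(z)\ge z^\top v+d$.

If $|z|\le n$, which fails with probability at most $1/n$, then $h_P(z)+h_P(-z)\le1$. In that case $p_S(z,\sigma t-\frac12)=F_S(t)$ for all $t\le h_P(z)/\sigma$.

*Step 1: large or displaced bodies.* The output $y=\sigma t-\frac12$ is selected when $t\le b(z)$. By (F1), $F_Z(t)\ge1/e$ for $t\ge0$. Using $\ln p_S\le p_S-1$, we obtain
$$D(S)/\sigma\le C_2-e^{-1}\,\mathbb E\big[\mathbf 1_{\{|z|\le n\}}\min\{z^\top x_S,\,b(z)\}_+\big]. \tag{21}$$
Since $b(z)\ge z^\top g(P)/\sigma$, (F1) and (F2) give $D(P)/\sigma\le C_2-c|g(P)|/\sigma$. So $D(P)+D(Q)\le0$ unless $|v|\le C_3$.

If $|v|\le C_3$, then $b(z)\ge d/2$ except with probability $q+4C_3^2/d^2$. Apply (F2) to the symmetric variable $z^\top x_S$, whose second moment is $\mathbb E|x_S|^2$. Then (21) gives
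$$D(S)/\sigma\le C_2-c\min\{(\mathbb E|x_S|^2)^{1/2},\,d\}.$$
So again $D(P)+D(Q)\le0$, unless $\mathbb E|x_S|^2\le C_4$ for both $S=P$ and $S=Q$. We assume these bounds from now on.

*Step 2: loss and restoring force.* For $p,p'\in[0,1]$,
$$p\ln(p'/p)\le p'-p-\tfrac12(p'-p)^2.$$
Apply this with $p=p_Z$ and $p'=\gamma p_S+1-\gamma$. Note that $\int p_Z\,dy=\int p_S\,dy$ and $(p_S-p_Z)^2\le2(p'-p_Z)^2+2(p'-p_S)$. Hence
$$D(S)\le\tfrac32\,\mathbb E_z\int(1-\gamma)(1-p_S)\,dy-\tfrac14\,\mathbb E_z\int(p_S-p_Z)^2\,dy. \tag{22}$$
Integrating the two sides of the slab separately and using (4), the first expectation is at most $2\sigma I_S$, where
$$I_S=\mathbb E(z^\top x_S-b(z))_+\le\mathbb E\big(z^\top(x_S-v)-d\big)_++C\sqrt q. \tag{23}$$
By (F2), $z^\top(x_S-v)$ has $L^p$ norm at most $Cp^2$, and so has tails bounded by $Ce^{-c\sqrt t}$. This proves (19).

*Step 3: the Gaussian case.* Put $J_S=\mathbb E_z\int(F_S-F_Z)^2dt$. The second expectation in (22) is at least $\sigma(J_S-Ce^{-n})$, where the error comes from $|z|>n$. By (F2), $\mathbb E_z|F_S(t)-F_Z(t)|\le C(1+|t|)^{-9}$. Hölder's inequality with exponents $4$ and $4/3$ gives
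$$\mathbb E_z\int(1+|t|^3)\,|F_S-F_Z|\,dt\le CJ_S^{1/4}.$$
Now compare the integrals of $t$ and of $t^4-6t^2+3$ under $F_S$ and $F_Z$. The Gaussian mean of the second polynomial at $t=z^\top x$ is $3(|x|^2-1)^2$. Therefore
$$|v|\le CJ_P^{1/4},\qquad\mathbb E(|x_S|^2-1)^2\le V(Z)/\sigma^4+CJ_S^{1/4}.$$
By (F2), $V(Z)/\sigma^4\le C$. Markov's inequality for the sixteenth moment of $|x_S|^2-1$, together with (F2), yields
$$\mathbb P(|x_S-v|>1+\delta/2)^{1/2}\le C_\delta\big(J_P+J_S+V(Z)/\sigma^4\big).$$
For a fixed vector $x$,
$$\mathbb E_z(z^\top x-d)_+\le\min\{|x|e^{-d^2/(2|x|^2)},\ C|x|^7d^{-6}\}.$$
Use the first bound when $|x_S-v|\le1+\delta/2$. Otherwise use the second bound and the Cauchy–Schwarz inequality. Then (23) gives
$$I_S\le2e^{-(1-\delta)d^2/2}+C_\delta d^{-6}\big(J_P+J_S+V(Z)/\sigma^4\big)+C\sqrt q.$$
Add (22) for $S=P$ and $S=Q$. For large $d$, the negative terms absorb $J_P$ and $J_Q$. This proves (20). ∎

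Put $L_k=-\ln\varphi_k$ and $\ell=\limsup_k\mathbb EL_k$. By (9) and Lemma 3, $\ell$ is finite. Also, $1-\underline\varphi\le\ell$.

**Proposition 2.** Let $B_k$ be the right side of (19), or of (20) if $\nu$ is Gaussian, for $Z=\bar P_k$. The value of $d$ may depend on $\bar P_k$. Put $\beta=\limsup_kk\,\mathbb EB_k$. Then, for every $T\ge2$,
$$\ell\le\beta\ln T+Cn^2T^{-1/3}. \tag{24}$$

*Proof.* Let $k_0=\lfloor K/T\rfloor$ and $Q_k=P_k\cap\bar P_{k_0}$ for $k\ge k_0$. Then $\bar P_k\subseteq Q_k\subseteq P_k$ and $Q_{k_0}=\bar P_{k_0}$. The bodies $Q_k$ and $P_k$ receive the same cuts. Sum Lemma 8 over $k_0\le k<K$. By Lemma 1, the events $\operatorname{diam}P_k>1/n$ contribute $O(1/K)$. We obtain
$$2\,\mathbb EL_K-\mathbb E\ln\frac{\mu(P_K)}{\mu(Q_K)}\le\mathbb EL_{k_0}+\sum_{k=k_0}^{K-1}\mathbb EB_k+O(1/K).$$
With the origin at $\theta_*$, we have $Q_K\supseteq\min\{1,r_{k_0}/R_K\}P_K$. Using $\ln x\le3x^{1/3}$, Hölder's inequality, (9) and Lemma 3, for large $K$,
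$$\mathbb E\ln\frac{\mu(P_K)}{\mu(Q_K)}\le3n(\mathbb ER_K)^{1/3}(\mathbb Er_{k_0}^{-1/2})^{2/3}\le Cn^2T^{-1/3}.$$
Taking upper limits gives $2\ell\le\ell+\beta\ln T+Cn^2T^{-1/3}$. ∎

### B. Lossless Selection

We first control the support function of the coreset polytope. Let $\psi=1$ for Gaussian $\nu$ and $\psi=\sqrt{\ln n}$ otherwise.

**Lemma 9.** Suppose $\ell\le n$. For each $\eta\in(0,1)$,
$$\limsup_K\sum_{\lfloor\eta K\rfloor\le j<K}\rho_j\le Cn\ln(e/\eta). \tag{25}$$
Moreover,
$$\limsup_K\ Ka\,\mathbb E\Big(h_{P_K}(z)-\frac{H(z)}{2K}\Big)_+\le C_\delta\psi n,\qquad\overline N\le a\,\mathbb EH(z)+C_\delta\psi n. \tag{26}$$

*Proof.* We have $\ln(\mu(P_k)/\mu(P_K))\le L_k+\ln(\mu(\bar P_k)/\mu(\bar P_K))$. So (10) and (13) give (25). Then (11) gives $\limsup_KKa\,\mathbb ER_K\le Cn$.

Take $M,\eta$ from Lemma 5 and let $I=\{j\in(\eta K,K]:2Ks_j\le Mn\}$. It is overwhelmingly likely that $|I|$ lies in the range required by Lemma 5 and that the conclusion of that lemma holds. On the complementary event, use $h_{P_K}(z)\le|z|R_{\lfloor\eta K\rfloor}$. The radius is independent of that event and of $z$, so this case contributes at most $C_\delta n$ to the first quantity in (26).

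On the good event, $h_{P_K}(z)>H(z)/(2K)$ is possible only if more than $\eta n$ samples of $I$ were discarded. Since the sets decrease,
$$\Big(h_{P_K}(z)-\frac{H(z)}{2K}\Big)_+\le\frac1{\eta n}\sum_{j\in I}(1-\gamma_j)\,h_{P_{j-1}}(z).$$
Let $W_j=\mathbb E_zh_{P_{j-1}}(z)$. By (8),
$$(1-\gamma_j)\,aW_j\le a|W_j-h_{P_{j-1}}(\xi_j)|+s_j+|\xi_j^\top g(P_{j-1})|.$$
The function $h_{P_{j-1}}$ is $R_{j-1}$-Lipschitz. By (F3), or the Gaussian Poincaré inequality, the right side has conditional mean at most $C\psi a\,\mathbb ER_{j-1}+Mn/K+\rho_{j-1}$, given $j\in I$. Multiply by $\mathbb P(j\in I)=Mn/K$ and sum over $j$. This proves the first bound in (26).

By (7), $\mathbb P(\gamma_{k+1}=1)\le2a\,\mathbb Eh_{P_k}(z)+2\rho_k$. By (10) and (13), $\sum_{k\le K}\rho_k\le Cn\ln K+O(1)$. The second bound follows. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. There are absolute constants $C,c>0$ such that, if $n\ge C$ and $Cn^{-1/2}\ln^2n\le|\alpha_0|<1$, then:

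(i) $\underline\varphi\ge1-\exp(-c\,|\alpha_0|^{1/2}n^{1/4})$.

(ii) $c\,|\alpha_0|\,n^{3/2}\le\underline N\le\overline N\le C\,|\alpha_0|\,n^{3/2}$.

*Proof.* By Proposition 1, it suffices to treat the randomized model. In (19), take $d=can^{3/2}/(2k\sigma_k)$ with $c$ from Lemma 4. Then $\limsup_k\mathbb Eq\le e^{-cn}$. By (12), $\beta\le Cn\exp(-c\sqrt{a\sqrt n})$. Taking $T=e^n$ in (24) gives
$$\ell\le Cn^2\exp\big(-c\sqrt{a\sqrt n}\big).$$
The lower bound on $a$ absorbs the prefactor, which proves (i).

In particular $\ell\le n$, and (26) gives the upper bound in (ii). For the lower bound, note that
$$h_{P_k}(z)+h_{P_k}(-z)\ge\tilde h_{\bar P_k}(z)+\tilde h_{\bar P_k}(-z),$$
and apply (7) and Lemma 4. ∎

**Remark 2.** For fixed $\alpha_0$, part (ii) replaces the exponential coefficient of [1, Theorem 3] by the exact order $n^{3/2}$, under the present assumptions. Part (i) shows that the losses from infinitely many discarded cuts do not accumulate over time.

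### C. The Sharp Threshold

For any set $\mathcal S\subseteq[K]$, let $P(\mathcal S)$ be the intersection of $P_0$ with the slabs indexed by $\mathcal S$. Put $\varphi(\mathcal S)=\mu(\bar P_K)/\mu(P(\mathcal S))$. The next lemma identifies samples that every lossless coreset needs.

**Lemma 10.** Let $\nu$ be Gaussian, in either auxiliary model. Fix $0\le\tau_1<\tau_2<1$ and $\eta\in(0,1)$. Put
$$I_K=\{j\in((1-\eta)K,K]:\ \tau_1\Lambda\sigma_K^*<s_j\le\tau_2\Lambda\sigma_K^*\},\qquad m_*=\eta(\tau_2-\tau_1)\Lambda n/\kappa.$$
There are $\epsilon_n\to0$ such that, for all large $K$ and every random $\mathcal S\subseteq[K]$,
$$\mathbb E|\mathcal S\cap I_K|\ge(\mathbb E\varphi(\mathcal S)-\epsilon_n)\,m_*. \tag{27}$$

*Proof.* The size $|I_K|$ is binomial with mean tending to $m_*$. Let $E_j=P([K]\setminus\{j\})\setminus\bar P_K$ be the set of points falsified by sample $j$ alone. Call $j$ *essential* if $\mu(E_j)\ge n^{-\tau_2}\mu(\bar P_K)$.

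The set $P([K]\setminus\{j\})$ has the law of $\bar P_{K-1}$ and is independent of $(\xi_j,s_j)$. By Lemma 7, the number $U$ of inessential indices in $I_K$ satisfies $\limsup_K\mathbb EU/m_*\to0$ as $n\to\infty$.

The sets $E_j$ are disjoint, and $E_j\subseteq P(\mathcal S)$ for $j\notin\mathcal S$. So $\mathcal S$ omits at most $n^{\tau_2}/\varphi(\mathcal S)$ essential indices. Therefore
$$|\mathcal S\cap I_K|\ge\varphi(\mathcal S)\,|\mathcal S\cap I_K|\ge\varphi(\mathcal S)|I_K|-U-n^{\tau_2}.$$
Take expectations and use $\mathbb E\big||I_K|-m_*\big|\le2\sqrt{m_*}$. ∎

Define the critical value
$$a_c(n)=\frac{\Lambda}{\kappa\omega\sqrt n}=\frac1\kappa\sqrt{\frac{3\ln n}{\pi n}}\approx1.082\sqrt{\frac{\ln n}{n}}.$$

**Theorem 2.** For each $n$, let Assumptions 1 and 2 hold with Gaussian $\nu$. Let $\alpha_0\in(-1,0)$ satisfy $|\alpha_0|=\tau_na_c(n)$, where $\tau_n\to\tau\in(0,\infty]$. As $n\to\infty$:

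(i) If $\tau>1$, then $\underline\varphi\to1$.

(ii) If $\tau<1$, then $\overline\varphi\to0$.

(iii) Both $\underline N$ and $\overline N$ are asymptotic to $\sqrt{2\pi/3}\;|\alpha_0|\,n^{3/2}$.

*Proof.* Again we use the randomized model. Put $h_k^*=\omega n^{3/2}/(2k)$ and $d_*=ah_k^*/\sigma_k^*=\tau_n\Lambda$. In (20), take
$$d=(1-\delta)\,d_*\,\sigma_k^*/\sigma_k.$$
By Lemma 4, the last two terms of (20) contribute an exponentially small amount to $\beta$.

On the event $\sigma_k\le(1+\delta)\sigma_k^*$, the first term is at most $n^{-(1-5\delta)\tau_n^2}$. Off this event, bound it by $Cd^{-6}$ and use (12) and (16). For the second term use (12) and (15). Altogether,
$$\beta\le C_\delta\big(n^{1-(1-5\delta)\tau_n^2}+d_*^{-6}\ln n\big).$$
Take $T=n^{15}$ in (24). Since $d_*\le C\sqrt n$, the term $n^2T^{-1/3}$ is at most $Cd_*^{-6}$. Hence
$$\ell\le C_\delta\Big(n^{1-(1-5\delta)\tau_n^2}\ln n+\frac1{\tau_n^6\ln n}\Big). \tag{28}$$
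If $\tau>1$, choose $\delta$ small enough that the right side tends to zero. This proves (i).

For every $\tau>0$, (28) gives $\ell\le n$ for large $n$. So Lemma 9 gives $\overline N\le(1+\delta)\omega an^{3/2}+C_\delta n$. As in Theorem 1, (7) and Lemma 4 give $\underline N\ge(1-2\delta)\omega an^{3/2}$. Since $a\sqrt n\to\infty$ and $\delta$ is arbitrary, (iii) follows.

For (ii), choose $\tau<\tau_1<\tau_2<1$. Choose $\delta,\eta,\epsilon>0$ with $(1+\delta)\tau/(1-\eta)<\tau_1-\epsilon$. By (6), for large $n$ and $K$, an index $j\in I_K$ can be selected only if $|\xi_j|R_{j-1}\ge\frac12$ or
$$|\xi_j^\top g(P_{j-1})|+a\big(h_{P_{j-1}}(\xi_j)-(1+\delta)h^*_{j-1}\big)_+\ge\epsilon\Lambda\sigma_K^*.$$
Both events are independent of $s_j$. The first has probability tending to zero as $K\to\infty$. By (25) and (26), the expectations of the left side of the second event sum to at most $C_{\delta,\eta}n$ over the window. By Markov's inequality, its probabilities sum to at most $C'K/\Lambda$, with $C'$ independent of $n$.

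Each $s_j$ falls in the interval defining $I_K$ with probability $m_*/(\eta K)$. So the expected number of selected indices in $I_K$ is at most $2C'm_*/(\eta\Lambda)$ for large $K$. Lemma 10 gives $\overline\varphi\le\epsilon_n+2C'/(\eta\Lambda)\to0$. ∎

**Remark 3.** The location of the threshold has a simple informal explanation. In a typical direction, the polytope extends $\kappa\omega\sqrt n$ standard deviations beyond its centroid. The rule therefore keeps the cuts within $d_*$ standard deviations. While time doubles, about $n$ cuts arrive per standard deviation of depth. The discarded ones remove a log-volume of roughly $ne^{-d_*^2/2}$, which changes from large to small at $d_*=\sqrt{2\ln n}$. As $|\alpha_0|\to1$, the formula in (iii) agrees with the expected number of facets of $\mathcal Z$ found in [8].

### D. Optimality Among All Selection Rules

A general rule admits a random set $\mathcal S$ of sample indices. At time $K$ it uses a subset $\mathcal S_K\subseteq\mathcal S\cap[K]$, so it may delete samples later. Both sets may depend on $\theta_*$ and on the entire future.

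**Theorem 3.** Consider the independent model with Gaussian $\nu$. There are $\epsilon_n\to0$ such that every rule satisfies
$$\liminf_K\frac{\mathbb E|\mathcal S\cap[K]|}{\ln K}\ge\Big(\liminf_K\mathbb E\varphi(\mathcal S_K)-\epsilon_n\Big)\frac{n\sqrt{2\ln n}}{\kappa}. \tag{29}$$
Moreover, there is a sequence $\tau_n\to1$ for which the rule (4), with $\alpha_0=-\tau_na_c(n)$, is lossless and has
$$\overline N\sim\frac{n\sqrt{2\ln n}}\kappa\approx1.566\,n\sqrt{\ln n}.$$

*Proof.* Apply Lemma 10 with $\tau_1=0$ at the times $K_0=K$ and $K_{i+1}=\lfloor(1-\eta)K_i\rfloor$. The sets $I_{K_i}$ are disjoint. The number of these times at which the lemma applies is asymptotic to $\ln K/|\ln(1-\eta)|$. Summing (27) gives (29) with the extra factor $\tau_2\eta/|\ln(1-\eta)|$. Letting $\tau_2\to1$ and $\eta\to0$ sufficiently slowly with $n$ absorbs this factor into $\epsilon_n$.

Theorem 2(i) holds for every fixed $\tau>1$. A diagonal argument gives a lossless sequence with $\tau_n\to1$. Theorem 2(iii) then gives $\overline N\sim\omega a_cn^{3/2}=\Lambda n/\kappa$. ∎

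## VI. Extensions and Discussion

### A. The Full Parameter Matrix

Let $\widehat\Theta_K$ and $\widehat\Theta_K^{\rm full}$ be the products of the row-wise coreset and full-data polytopes.

**Corollary 1.** Consider (1) under the conditions of Remark 1, with each row of $[A\ B]$ interior to its initial polytope. If $n\ge C$ and $|\alpha_0|\ge Cn^{-1/2}\ln^2n$, then
$$\liminf_K\ \mathbb E\,\frac{\mu(\widehat\Theta^{\rm full}_K)}{\mu(\widehat\Theta_K)}\ge1-\exp(-c\,|\alpha_0|^{1/2}n^{1/4}).$$

*Proof.* The ratio is the product of the $n_x\le n$ row fidelities $\varphi_K^i$, and $1-\prod_i\varphi_K^i\le\sum_i(1-\varphi^i_K)$. Apply Theorem 1 and adjust the constants to absorb the factor $n$. ∎

### B. Scope

The assumptions are more specific than those of [1], which allow general tight disturbances and any bounded persistently exciting regressors. Uniform noise is used here to identify the full-data polytope with a posterior distribution.

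All results take $K\to\infty$ first, and the length of the transient may depend on the system. Theorem 1 covers state trajectories. The exact constants of Theorem 2 require Gaussian $\nu$, which the state of (1) under bounded noise does not have. Finally, fidelity concerns volume. A polytope with fidelity near one may still contain thin corners that the discarded data would exclude.

## VII. Conclusion and Future Directions

In high dimension, the centroid trigger of [1] can discard all but a vanishing fraction of the cuts that meet the feasible set while preserving its volume to first order. For Gaussian regressors the transition occurs at $|\alpha_0|\approx1.082\sqrt{\ln n/n}$. For independent Gaussian regressors, the trigger tuned just above this point is asymptotically optimal among all selection rules.

It remains open whether the same critical constant holds for state trajectories. Explicit bounds on the transient, and a version for disturbance densities that vanish at the boundary, are also left open.
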